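\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{standing}[theorem]{Standing Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Mart}{\mathrm{Mart}(\Omega)}
\newcommand{\Prob}{\mathrm{Prob}(\Omega)}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jb}{\overline J}

\begin{document}

\title{Tails as Position Limits:\\ the Closure of Entropy Martingale Optimal Transport}
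\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Entropy Martingale Optimal Transport (EMOT), introduced by Doldi and Frittelli, replaces the marginal constraints of Martingale Optimal Transport (MOT) by penalties and keeps the martingale constraint exact. We ask how much of the latter constraint survives. For divergence penalties we compute the lower semicontinuous envelope of the EMOT functional, with any number of dates and assets and no moment assumption. The martingale constraint turns into the drift penalty of a market with position limits. The limits are deterministic convex sets, determined by the tails of the reference marginals at the remaining dates. For the relative entropy, Laplace marginals give an $L^1$ penalty on the drift, lognormal marginals give all supermartingale measures, and Student marginals leave no constraint. As the penalties grow, EMOT converges to a transport problem in which only a subspace of portfolios must be martingales. With at least two dates and marginals having densities, this limit is MOT for all bounded continuous costs if and only if the Orlicz domain of the last marginal has nonempty interior. We also prove that optimal martingale measures exist for exponential tails of Laplace type, and show that they can fail to exist in the Black--Scholes model.
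\end{abstract}

\section{Introduction}

The subject of this paper is the identity
\begin{equation}\label{AB}
\begin{split}
A&:=\inf_{Q\in\Mart}\Big(E_Q[c]+\sum_{t=1}^T\D_t(Q_t)\Big)\\
&=\min_{Q}\Big(E_Q[c]+\sum_{t=1}^T\D_t(Q_t)+\sum_{t=1}^TE_Q\big[\sigma_t\big(X_{t-1}-E_Q[X_t\mid\F_{t-1}]\big)\big]\Big)=:B.
\end{split}
\end{equation}
Problem $(A)$ is the Entropy Martingale Optimal Transport (EMOT) problem of Doldi and Frittelli \cite{DF}. The term $\D_t(Q_t)$ is a divergence between the law of the price $X_t$ and a reference marginal $\mu_t$. In Problem $(B)$, made precise in Section \ref{setting}, $Q$ need not be a martingale measure. Its drift is charged through the support function $\sigma_t$ of a closed convex set $C_t\subseteq\R^d$, exactly as if the position held between $t-1$ and $t$ were confined to $C_t$. No such restriction appears in $(A)$. The set $C_t$ is produced by the tails of $\mu_t,\dots,\mu_T$.

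\subsection{Soft marginals and the martingale constraint}

\paragraph{The robust setup}
In Martingale Optimal Transport (MOT) one minimizes $E_Q[c]$ over the martingale measures with marginals $\mu_1,\dots,\mu_T$; see Beiglb\"ock et al.\ \cite{BHP}. Following the Entropy Optimal Transport of Liero et al.\ \cite{LMS}, EMOT accepts any marginals at a price. In \cite{DF} this price is tied to utility functions $u_t$, and $(A)$ is shown to be a nonlinear subhedging value. Further duality results are in Doldi et al.\ \cite{DFR} and Chung and Trinh \cite{CT}. Chen et al.\ \cite{CXZ} study a quadratic Wasserstein penalty, which controls second moments, and prove convergence to MOT.

\paragraph{The Orlicz condition}
Write $v_t(r):=-u_t(-r)$ and define the \emph{Orlicz domain}
\begin{equation}\label{O}
O_t:=\Big\{\theta\in\R^d\ \Big|\ \int v_t(\theta\cdot x)\dd\mu_t(x)<+\infty\Big\}.
\end{equation}
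For unbounded prices, the hypothesis of \cite[Corollary 5.1]{DF} amounts to $O_t=\R^d$ for every $t$. Under it an optimal martingale measure exists, and EMOT converges to MOT when the penalties are multiplied by $n\to\infty$ \cite[Section 2.5 and Example 5.4]{DF}.

For exponential utility $\D_t$ is the relative entropy, and the condition asks for all exponential moments. It therefore fails for Black--Scholes marginals. When it fails, a small mass placed far away can change a conditional mean at a bounded cost, and limits of martingale measures acquire a drift. This suggests our question: \emph{with which measures does EMOT actually price, and what does it charge for them?}

\paragraph{Related work}
For $T=1$ the martingale condition is a single moment constraint. It is classical that entropy minimizers can lose such a constraint; see Csisz\'ar \cite{Cs}, L\'eonard \cite{Le}, and Csisz\'ar and Mat\'u\v s \cite{CM}. The device of moving a mean with a small remote mass goes back at least to Bahadur and Savage \cite{BS}. In utility maximization the same effect gives the singular functionals of Biagini and Frittelli \cite{BF}. In these works the penalty acts on the whole law. In EMOT there is a constraint for every history, only the marginals are penalized, and mass sent away at date $t$ is charged again at every later date.

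The last term of $(B)$ is the expected upper variation of F\"ollmer and Kramkov \cite{FK}. It was used in robust hedging by Fahim and Huang \cite{FH}. Cox et al.\ \cite{CHO} obtain supermartingale measures and bubbles from short sale bans, and Guo and Ob\l\'oj \cite{GO} allow a small drift for numerical purposes. In all these papers the friction is an input. Beiglb\"ock et al.\ \cite[Section 5]{BPRS} obtain a drift penalty by transporting the first marginal, a mechanism unrelated to tails. We know of no earlier description of the closure of EMOT, or of its limit when the Orlicz condition fails.

\subsection{The closure of EMOT}

We work with superlinear divergences satisfying a doubling condition, and with marginals having a common convex support. We prove the following.
\begin{enumerate}
\item The functional in $(B)$ is the lower semicontinuous envelope of the functional in $(A)$ when $c$ is bounded and continuous. The identity \eqref{AB} holds for bounded lower semicontinuous costs, to which any Lipschitz payoff may be added when prices are nonnegative (Theorem \ref{main}).
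\item For bounded costs and one asset, $C_t$ is the closure of $O_t+\dots+O_T$. With several assets it can be strictly larger, and bounded position limits obey an explicit backward recursion (Proposition \ref{recursion}).
\item The martingale constraint is closed if and only if $O_T=\R^d$ (Corollary \ref{closed}). Optimal martingale measures exist under a weaker condition (Theorem \ref{existence}).
\item We identify the limit of EMOT for growing penalties. If $T\ge2$ and $\mu_{T-1}$ has a density, the limit is MOT for all bounded continuous costs if and only if $O_T$ has nonempty interior (Theorem \ref{convergence}).
\end{enumerate}
Table \ref{tab} shows the four basic regimes.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l|l}
Marginals & $C_t$ & Measures in $(B)$ & Minimizer in $(A)$ & Limit\\ \hline
Gaussian (as in \cite{DF}) & $\R$ & martingales & exists & MOT\\
Laplace & bounded interval & $L^1$ penalty on the drift & exists & MOT\\
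Lognormal & $(-\infty,0]$ & supermartingales & may not exist & MOT\\
Student & $\{0\}$ & no condition on the drift & may not exist & classical OT
\end{tabular}
\caption{One asset, relative entropy, bounded continuous costs.}\label{tab}
\end{table}

\section{The closure of the EMOT functional}

The main theorem rests on two decompositions. For the lower bound, we split a martingale measure according to the date at which the path leaves a large ball. For the upper bound, we cancel a drift by switching, with small probability, to a martingale with a remote barycenter.

\subsection{Setting}\label{setting}

Fix $d,T\ge1$ and a closed convex set $K\subseteq\R^d$ with interior $K^\circ$. Let $X_1,\dots,X_T$ be the coordinates on $\Omega:=K^T$, let $X_0:=x_0\in K^\circ$, and let $(\F_t)$ be the natural filtration. We write $\Prob$ for the Borel probability measures, with the weak topology, and $\Mart$ for those under which $(X_t)_{t=0}^T$ is an integrable martingale. A finite measure $m$ has marginals $m_t$ and total mass $|m|$. The letter $N$ denotes a constant that may change from line to line.

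\begin{standing}\label{SA}
For $t=1,\dots,T$:
\begin{itemize}
\item[(i)] $\mu_t$ is a probability measure with support $K$, and $\mu_t(K^\circ)=1$;
\item[(ii)] $F_t:[0,\infty)\to[0,\infty)$ is continuous and convex, vanishes exactly at $1$, and satisfies $F_t(y)/y\to\infty$ as $y\to\infty$ and $F_t(2y)\le N(1+F_t(y))$.
\end{itemize}
Moreover, $\psi:\Omega\to\R$ is a fixed Lipschitz function, and $\psi=0$ if $K$ contains a line.
\end{standing}

Examples are $F_t(y)=y\log y-y+1$, which gives the relative entropy, and $F_t(y)=|y-1|^p$ with $p>1$. The function $\psi$ is the unbounded part of the cost. It may be taken to be zero on a first reading.

For a finite measure $\nu$ on $K$ set
\[
\D_t(\nu):=\int F_t\Big(\frac{\mathrm d\nu}{\mathrm d\mu_t}\Big)\dd\mu_t\quad\text{if }\nu\ll\mu_t,\qquad \D_t(\nu):=+\infty\quad\text{otherwise}.
\]
The conjugate $v_t(r):=\sup_{y\ge0}(ry-F_t(y))$ is finite, nondecreasing and bounded below, with $v_t(0)=0$. For $\nu\ll\mu_t$ we split $\D_t=\D_t^++\D_t^-$, using the convex integrands $F_t(y\vee1)$ and $F_t(y\wedge1)$. We use four standard facts.
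\begin{itemize}
\item[(D1)] $\D_t$ is weakly lower semicontinuous and its sublevel sets are tight. The functionals $\D_t^\pm$ are weakly lower semicontinuous on $\{\nu\ll\mu_t\}$. See \cite[Corollary 2.9 and Proposition 2.10]{LMS}.
\item[(D2)] $\D_t^+$ is superadditive, since its integrand is convex and vanishes at $0$. Also $0\le\D_t^-\le F_t(0)$.
\item[(D3)] If $\nu\le N\nu'$ and $\D_t(\nu')<\infty$, then $\D_t(\nu)<\infty$, by the doubling condition.
\item[(D4)] Young's inequality: $\int g\dd\nu\le\D_t(\nu)+\int v_t(g)\dd\mu_t$. For $g\ge0$ it holds with $\D_t^+$ in place of $\D_t$, because $v_t(r)=\sup_{y\ge0}(ry-F_t(y\vee1))$ for $r\ge0$.
\end{itemize}

The \emph{EMOT functional} is
\[
J(Q):=E_Q[\psi]+\sum_{t=1}^T\D_t(Q_t)\quad\text{for }Q\in\Mart,\qquad J(Q):=+\infty\quad\text{otherwise}.
\]
The position limits come from the same problem started at a later date. Let $\M_t$ be the convex set of laws $P$ of integrable $K$-valued martingales $(X_t,\dots,X_T)$ with $\sum_{s\ge t}\D_s(P_s)<\infty$. The barycenter $b(P):=E_P[X_t]$ of such a law lies in $K^\circ$. Put $\psi_t(x_t,\dots,x_T):=\psi(x_0,\dots,x_0,x_t,\dots,x_T)$ and
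\[
J_t(P):=E_P[\psi_t]+\sum_{s\ge t}\D_s(P_s),\qquad I_t(b):=\inf\{J_t(P)\mid P\in\M_t,\ b(P)=b\},\quad b\in K^\circ.
\]

\begin{definition}
The \emph{position limit} $C_t$ is the closure of the convex set
\[
\Theta_t:=\Big\{\theta\in\R^d\ \Big|\ \sup_{b\in K^\circ}\big(\theta\cdot b-I_t(b)\big)<+\infty\Big\}.
\]
We write $\sigma_t(z):=\sup_{\theta\in C_t}\theta\cdot z$. We denote by $L_t$ the linear span of $C_t$ and by $\pi_t$ the orthogonal projection onto $L_t$.
\end{definition}

Elementary properties of these objects are collected in Lemma \ref{basic}. In particular $\Theta_t\ne\emptyset$ and $L_1\supseteq\dots\supseteq L_T$.

A finite divergence does not imply a finite mean, but $\sigma_t=\sigma_t\circ\pi_t$ only sees the drift along $L_t$. We call $Q\in\Prob$ \emph{admissible} if $\pi_tX_t\in L^1(Q)$ for all $t$. For such $Q$ we set
\begin{equation}\label{Jbar}
\delta_t:=E_Q[\pi_t(X_{t-1}-X_t)\mid\F_{t-1}],\qquad
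\Jb(Q):=E_Q[\psi]+\sum_{t=1}^T\D_t(Q_t)+\sum_{t=1}^TE_Q[\sigma_t(\delta_t)],
\end{equation}
and we set $\Jb(Q):=+\infty$ for all other $Q$. This is well defined. If $\psi\neq0$ then $L_t=\R^d$, so $\psi\in L^1(Q)$; and $\sigma_t(\delta_t)\ge\theta\cdot\delta_t\in L^1(Q)$ for $\theta\in\Theta_t$. Clearly $\Jb=J$ on $\Mart$.

Let $\mathcal S_t$ be the set of finite sums $\Delta_t=\sum_j\lambda_j(X_1,\dots,X_{t-1})\theta_j$, where $\theta_j\in\Theta_t$ and the $\lambda_j\ge0$ are continuous with $\sum_j\lambda_j=1$. For admissible $Q$,
\begin{equation}\label{variation}
E_Q[\sigma_t(\delta_t)]=\sup_{\Delta_t\in\mathcal S_t}E_Q[\Delta_t\cdot(X_{t-1}-X_t)].
\end{equation}
Indeed, if $(\theta_j)$ is dense in $\Theta_t$, then $E_Q[\max_{j\le k}\theta_j\cdot\delta_t]$ increases to the left side. Each maximum is realized by Borel weights $\lambda_j$, and these are limits in $Q$-probability of continuous weights.

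\subsection{Examples}

\begin{example}
If $C_t=\R^d$ for all $t$, then $\Jb=J$. If $C_t=\{0\}$ for all $t$, then every $Q$ is admissible and the drift is free. In this case $(B)$ is the Entropy Optimal Transport problem over probability measures.
\end{example}

\begin{example}
Let $d=1$. If $C_t=(-\infty,0]$ for all $t$, the last sum in \eqref{Jbar} is $0$ for supermartingale measures and $+\infty$ otherwise. If $C_t=[-\lambda,\lambda]$ with $\lambda>0$, its $t$-th term is $\lambda E_Q|\delta_t|$.
\end{example}

\subsection{The main results}

We first give a heuristic reason for \eqref{Jbar}. Suppose that after some history the price has drift $-\delta$. To cancel it, switch with probability $\eps$ to a martingale with barycenter close to $X_{t-1}+\delta/\eps$. By convexity this costs at most about $\eps I_t(X_{t-1}+\delta/\eps)$, which tends to $\sigma_t(\delta)$. The theorem says that nothing cheaper is possible, even though all histories and dates draw on the same marginals.

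\begin{theorem}\label{main}
\begin{itemize}
\item[(i)] If $Q^n\to Q$ weakly, then $\liminf_nJ(Q^n)\ge\Jb(Q)$.
\item[(ii)] If $\Jb(Q)<\infty$, there are $Q^n\in\Mart$ with $Q^n\to Q$ in total variation and $J(Q^n)\to\Jb(Q)$.
\item[(iii)] For every bounded lower semicontinuous $c:\Omega\to\R$,
\begin{equation}\label{value}
\inf_{Q\in\Mart}\big(E_Q[c]+J(Q)\big)=\min_{Q\in\Prob}\big(E_Q[c]+\Jb(Q)\big)\in\R.
\end{equation}
Minimizing sequences for the left side are tight, and their limit points minimize the right side.
\end{itemize}
\end{theorem}

Thus $\Jb$ is the lower semicontinuous envelope of $J$, both in the weak topology and in total variation.

\begin{remark}
The sets $C_t$ do restrict the hedger. Suppose that
\[
\sum_s\varphi_s(x_s)+\sum_s\Delta_s(x_1,\dots,x_{s-1})\cdot(x_s-x_{s-1})\le c(x)+\psi(x)\quad\text{on }\Omega.
\]
Here $c$ and the $\Delta_s$ are bounded and Borel, and the options $\varphi_s$ have linear growth and finite expected utility: $\int v_s(-\varphi_s-\beta_s)\dd\mu_s<\infty$ for some $\beta_s\in\R$. Freeze $x_1,\dots,x_{t-1}$, integrate against $P\in\M_t$ and use (D4). We obtain $\Delta_t\cdot b(P)\le J_t(P)+N$ for all $P$. Hence $\Delta_t\in\Theta_t$ after every history.
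\end{remark}

Even when $\Jb\ne J$, it may never be optimal to pay for a drift. The condition below is a multiperiod analogue of the regularity of an exponential family \cite{BN}.

\begin{theorem}\label{existence}
Let $\psi=0$ and suppose that $\Theta_1,\dots,\Theta_T$ are open. Then, for every bounded lower semicontinuous $c$, all minimizers of the right side of \eqref{value} are martingale measures. In particular the infimum on the left side is attained.
\end{theorem}

\subsection{Proof of Theorem \ref{main}}

Lemma \ref{small} shows that a martingale of small mass pays linearly for its barycenter. Lemmas \ref{lower} and \ref{upper} then give the two bounds.

\begin{lemma}\label{small}
Let $\theta\in\Theta_t$ and $\eps>0$. There is $N$ such that every nonnegative multiple $m$ of an element of $\M_t$ satisfies
\[
\theta\cdot\int X_t\dd m\le\int\psi_t\dd m+\sum_{s\ge t}\D_s^+(m_s)+N|m|+\eps.
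\]
\end{lemma}

\begin{proof}
Let $\rho_s(f):=\int F_s(|f|\vee1)\dd\mu_s$ and $V_s:=\{f\in L^1(\mu_s)\mid\rho_s(f)<\infty\}$. By doubling, $V_s$ is a vector space, on which $\rho_s$ is finite and convex. Write $f_s^P:=\mathrm dP_s/\mathrm d\mu_s$. Since $\theta\in\Theta_t$, (D2) gives a constant $a$ with
\[
\theta\cdot b(P)-E_P[\psi_t]-a\le\sum_{s\ge t}\rho_s(f_s^P),\qquad P\in\M_t.
\]
The left side and $f_s^P$ are affine in $P$. The algebraic Hahn--Banach sandwich theorem gives linear forms $\ell_s$ on $V_s$ and $a'\in\R$ such that
\begin{equation}\label{sandwich}
\theta\cdot b(P)-E_P[\psi_t]-a\le\sum_{s\ge t}\ell_s(f_s^P)-a',\qquad \sum_{s\ge t}\ell_s(f_s)-a'\le\sum_{s\ge t}\rho_s(f_s)
\end{equation}
for all $P\in\M_t$ and $f_s\in V_s$. In particular $\ell_s\le\rho_s+a'$.

Suppose $f^k\to0$ a.e.\ and $|f^k|\le f\in V_s$. For every $r>0$ we have $\rho_s(\pm rf^k)\to0$ by dominated convergence, so $\limsup_k|\ell_s(f^k)|\le a'/r$. Hence $\ell_s(f^k)\to0$. By the Radon--Nikodym theorem, $\ell_s(f)=\int fg_s\dd\mu_s$ for some function $g_s$. Optimizing the inequality $\ell_s\le\rho_s+a'$ pointwise on $\{|g_s|\le k\}$ and letting $k\to\infty$ gives $\int v_s(|g_s|)\dd\mu_s\le a'$.

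By (D4), for every $k>0$,
\[
\int g_s\dd m_s\le k|m|+\D_s^+(m_s)+\int_{\{|g_s|>k\}}v_s(|g_s|)\dd\mu_s.
\]
Choose $k$ so that the last terms add up to at most $\eps$. Multiplying the first inequality of \eqref{sandwich} by $|m|$ gives the claim.
\end{proof}

We will apply the lemma as follows. Let $Q$ be a martingale law with finite penalties, and let $w\ge0$ be bounded and $\F_t$-measurable. By (D3), the image of $wQ$ under $(X_t,\dots,X_T)$ is a multiple of an element of $\M_t$.

\begin{lemma}\label{lower}
Item (i) of Theorem \ref{main} holds.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}(b), the expectation of $\psi$ is bounded on $\Mart$. We may therefore assume that $Q^n\in\Mart$, that $J(Q^n)\to\Lambda\in\R$, and that the penalties $\D_s(Q_s^n)$ are bounded. By (D1), $Q_s\ll\mu_s$.

\textbf{Step 1}: $Q$ is admissible. By Fatou's lemma it suffices to bound $E_{Q^n}|\pi_tX_t|$. If $K$ contains no line, this follows from Lemma \ref{basic}(b). Otherwise $\psi=0$. For $\theta\in\Theta_t$, Lemma \ref{small} with $w=1_{\{\theta\cdot X_t>0\}}$ bounds $E_{Q^n}[(\theta\cdot X_t)^+]$. As $E_{Q^n}[\theta\cdot X_t]=\theta\cdot x_0$, it bounds $E_{Q^n}|\theta\cdot X_t|$ too. These $\theta$ span $L_t$.

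\textbf{Step 2}: splitting by exit date. Fix $\eps>0$ and $\Delta_t=\sum_{j=1}^k\lambda_{t,j}\theta_{t,j}\in\mathcal S_t$ for each $t$. Let $\chi:\R^d\to[0,1]$ be continuous, compactly supported and equal to $1$ near $0$. For radii $R_1,\dots,R_T>0$ put $w_0:=1$ and $w_t:=\prod_{s=1}^t\chi(X_s/R_s)$. Then
\[
Q^n=w_TQ^n+\sum_{t,j}m^{t,j},\qquad m^{t,j}:=\lambda_{t,j}(w_{t-1}-w_t)Q^n.
\]
Let $Y_t:=1+\sum_{s=0}^{t-1}|X_s|$, so that $|\psi-\psi_t|\le NY_t$. By Lemma \ref{small},
\begin{equation}\label{piece}
\int\psi\dd m^{t,j}+\sum_{s\ge t}\D_s^+(m_s^{t,j})\ge\int\big(\theta_{t,j}\cdot(X_t-X_{t-1})-NY_t\big)\dd m^{t,j}-\eps,
\end{equation}
where $N$ depends neither on $n$ nor on the radii. The martingale property gives
\[
E_{Q^n}[(w_{t-1}-w_t)\Delta_t\cdot(X_t-X_{t-1})]=E_{Q^n}[w_t\Delta_t\cdot(X_{t-1}-X_t)].
\]
Summing \eqref{piece} over $t,j$ and using (D2), we get
\[
J(Q^n)\ge E_{Q^n}[Z]+\sum_s\big(\D_s^+((w_TQ^n)_s)+\D_s^-(Q_s^n)\big)-kT\eps,
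\]
where
\[
Z:=w_T\psi+\sum_tw_t\Delta_t\cdot(X_{t-1}-X_t)-N\sum_t(w_{t-1}-w_t)Y_t.
\]
The function $Z$ is bounded and continuous. By (D1),
\begin{equation}\label{limit}
\Lambda\ge E_Q[Z]+\sum_s\big(\D_s^+((w_TQ)_s)+\D_s^-(Q_s)\big)-kT\eps.
\end{equation}

\textbf{Step 3}: removing the cutoff. For fixed $R_1,\dots,R_{t-1}$ the function $w_{t-1}Y_t$ is bounded, so $E_Q[(w_{t-1}-w_t)Y_t]\to0$ as $R_t\to\infty$. We can thus send all radii to infinity in such a way that these $T$ expectations vanish. The other terms of $Z$ converge in $L^1(Q)$, because $Q$ is admissible and $\Delta_t$ is bounded with values in $L_t$. Also $w_TQ\to Q$. So \eqref{limit} and (D1) give
\[
\Lambda\ge E_Q[\psi]+\sum_s\D_s(Q_s)+\sum_tE_Q[\Delta_t\cdot(X_{t-1}-X_t)]-kT\eps.
\]
Let $\eps\downarrow0$ and apply \eqref{variation}.
\end{proof}

\begin{lemma}\label{upper}
If $\Jb(Q)<\infty$, there are $Q^\eta\in\Mart$ such that, as $\eta\downarrow0$, $Q^\eta\to Q$ in total variation and $\limsup J(Q^\eta)\le\Jb(Q)$.
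\end{lemma}

\begin{proof}
Under $Q$ we have $X_t\in K^\circ$ a.s.\ and $\sigma_t(\delta_t)\in L^1$. Fix $0<\eta<1/(2T)$.

\textbf{Step 1}: switching probabilities. We choose compact sets $A_t\subset K^\circ$ recursively, starting from $A_0:=\{x_0\}$. Given $A_0,\dots,A_{t-1}$, take $r_t>0$ such that the closed $r_t$-neighbourhood $A'_{t-1}$ of $A_{t-1}$ lies in $K^\circ$. Put
\[
N_t:=1+\max_{A'_{t-1}}|I_t|+\sup\big\{|\psi-\psi_t|(x)\ \big|\ x_s\in A_s\text{ for }1\le s<t\big\}<\infty,\qquad \eps_t:=\frac{\eta}{2N_t}.
\]
For a compact $A_t\subset K^\circ$ define
\[
e_t:=E_Q[1_{\{X_t\notin A_t\}}\pi_t(X_{t-1}-X_t)\mid\F_{t-1}],\qquad G_t:=\{|e_t|\le\eps_tr_t\}.
\]
As $A_t$ exhausts $K^\circ$, $e_t\to0$ in $L^1(Q)$. So we can fix $A_t$ with $Q(G_t^c)+Q(X_t\notin A_t)\le\eps_t$. Set
\[
p_t:=(1-\eps_t)1_{G_t}1_{\{X_t\in A_t\}},\qquad q_t:=1-E_Q[p_t\mid\F_{t-1}],\qquad w_t:=p_1\cdots p_t,\quad w_0:=1.
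\]
Then $q_t\ge\eps_t$, $N_tE_Q[q_t]\le\eta$ and $\alpha_t:=E_Q[w_t]\ge1-T\eta$.

\textbf{Step 2}: the barycenter after a switch. On $\{w_{t-1}>0\}$ define the bounded variable
\begin{equation}\label{bt}
b_t:=X_{t-1}+q_t^{-1}E_Q[p_t(X_{t-1}-X_t)\mid\F_{t-1}].
\end{equation}
With $\kappa_t:=(1-\eps_t)1_{G_t}/q_t$ we can write $b_t=(X_{t-1}-\kappa_te_t)+z_t$, where $\pi_tz_t=\kappa_t\delta_t$. The first summand lies in $A'_{t-1}$, and $\sigma_t(z_t)=\kappa_t\sigma_t(\delta_t)<\infty$. By Lemma \ref{basic}(c), $b_t$ stays a.s.\ in a compact subset of $K^\circ$, and $I_t(b_t)\le\max_{A'_{t-1}}I_t+\kappa_t\sigma_t(\delta_t)$. Let $P^{t,b}\in\M_t$ be the laws given by Lemma \ref{basic}(d) for this compact set. On $\{w_{t-1}>0\}$,
\begin{equation}\label{switchcost}
q_t\Big(\int\psi(X_1,\dots,X_{t-1},\cdot)\dd P^{t,b_t}+\sum_{s\ge t}\D_s(P_s^{t,b_t})\Big)\le N_tq_t+(1-\eps_t)1_{G_t}\sigma_t(\delta_t).
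\end{equation}

\textbf{Step 3}: the martingale measure. Define
\[
Q^\eta:=w_TQ+\sum_{t=1}^T\nu^t,\qquad \nu^t(\mathrm dx):=w_{t-1}q_t\,Q(\mathrm dx_1,\dots,\mathrm dx_{t-1})\,P^{t,b_t}(\mathrm dx_t,\dots,\mathrm dx_T).
\]
Since $w_{s-1}q_s=w_{s-1}-E_Q[w_s\mid\F_{s-1}]$, we have
\begin{equation}\label{telescope}
w_TQ+\sum_{s>t}\nu^s=w_tQ\quad\text{on }\F_t,\qquad t=0,\dots,T.
\end{equation}
In particular $Q^\eta$ is a probability measure. It dominates $w_TQ$, so it tends to $Q$ in total variation. Its first moments are finite, because the $A_t$ are bounded and the $P^{t,b}$ are mixtures of finitely many integrable laws.

Let $\phi$ be bounded and $\F_{t-1}$-measurable. The measures $\nu^s$ with $s<t$ integrate $\phi\,(X_t-X_{t-1})$ to zero. By \eqref{telescope} and \eqref{bt},
\[
E_{Q^\eta}[\phi\,(X_t-X_{t-1})]=E_Q\big[\phi\,w_{t-1}\big(p_t(X_t-X_{t-1})+q_t(b_t-X_{t-1})\big)\big]=0.
\]
Thus $Q^\eta\in\Mart$.

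\textbf{Step 4}: the cost. By \eqref{telescope}, $Q_s^\eta$ is a mixture of the probability $(w_sQ)_s/\alpha_s$, with weight $\alpha_s$, and of the laws $P_s^{t,b_t}$ with $t\le s$. Convexity of $\D_s$ and \eqref{switchcost} give
\[
J(Q^\eta)\le E_Q[w_T\psi]+\sum_s\alpha_s\D_s\Big(\frac{(w_sQ)_s}{\alpha_s}\Big)+\sum_tE_Q\big[w_{t-1}(1-\eps_t)1_{G_t}\sigma_t(\delta_t)\big]+T\eta.
\]
The factors $w_T$ and $w_{t-1}(1-\eps_t)1_{G_t}$ lie in $[w_T,1]$, so they tend to $1$ in probability as $\eta\downarrow0$. The density of $(w_sQ)_s/\alpha_s$ tends in $L^1(\mu_s)$ to $f_s:=\mathrm dQ_s/\mathrm d\mu_s$ and is at most $2f_s$. Its image under $F_s$ is at most $F_s(0)+F_s(2f_s)\in L^1(\mu_s)$. By dominated convergence, the right side tends to $\Jb(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Items (i) and (ii) follow from Lemmas \ref{lower} and \ref{upper}. The left side of \eqref{value} is finite by Lemma \ref{basic}(a). By (ii) it is at most $E_Q[c]+\Jb(Q)$ for every $Q$. A minimizing sequence has bounded penalties, so it is tight by (D1). By (i), at each of its limit points $E_Q[c]+\Jb(Q)$ is at most the left side.
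\end{proof}

\subsection{Proof of Theorem \ref{existence}}

Since $0\in\Theta_t$ and $\Theta_t$ is open, $L_t=\R^d$ and $\sigma_t\ge0$. We first claim that, for $x\in K^\circ$ and $z\ne0$ with $\sigma_t(z)<\infty$,
\begin{equation}\label{gain}
I_t(x+rz)-r\sigma_t(z)\downarrow-\infty\qquad\text{as }r\uparrow\infty.
\end{equation}
The expression is nonincreasing by Lemma \ref{basic}(c). Suppose it stays above $-a$. Separate the half-line $\{(x+rz,r\sigma_t(z)-a)\mid r\ge0\}$ from the strict epigraph of $I_t$, which is open and convex. The hyperplane is not vertical, since $x\in K^\circ$. It is thus the graph of an affine minorant of $I_t$, whose slope $\theta\in\Theta_t$ satisfies $\theta\cdot z\ge\sigma_t(z)$. This is impossible because $\Theta_t$ is open.

Now let $Q$ be a minimizer with $Q(\delta_t\ne0)>0$ for some $t$. Choose $G\in\F_{t-1}$ of positive probability on which $\delta_t$ is bounded and nonzero, and $X_{t-1}$ stays in a compact subset of $K^\circ$. Fix $r>0$. Let $Q'$ coincide with $Q$ on $\F_{t-1}$ and on $G^c$. On $G$, let it continue from date $t$ with the law $P^{t,b}$ of Lemma \ref{basic}(d), where $b:=X_{t-1}+r\delta_t$. By convexity and (D3),
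\[
\sum_{s\ge t}\D_s(Q'_s)\le N+E_Q[1_GI_t(b)],
\]
with $N$ independent of $r$.

Put $Q^\eps:=(1-\eps)Q+\eps Q'$ with $\eps:=1/(1+r)$. Before date $t$ nothing changes. At date $t$, the variable $\delta_t$ is replaced by $(1-\eps(1+r)1_G)\delta_t$. For $s>t$ the drift term of $Q'$ is $E_Q[1_{G^c}\sigma_s(\delta_s)]$. Drift terms are convex in the measure by \eqref{variation}, so that of $Q^\eps$ is at most that of $Q$. Therefore
\[
E_{Q^\eps}[c]+\Jb(Q^\eps)-E_Q[c]-\Jb(Q)\le\eps\Big(2\|c\|_\infty+N+E_Q\big[1_G\big(I_t(X_{t-1}+r\delta_t)-r\sigma_t(\delta_t)\big)\big]\Big).
\]
By \eqref{gain} and monotone convergence, the right side is negative for large $r$. This contradicts the minimality of $Q$.\qed

\section{Structure of the position limits}

In this section $\psi=0$. We put $\Theta_{T+1}=C_{T+1}:=\{0\}$ and $I_{T+1}=\sigma_{T+1}:=0$. The sets $O_t$ of \eqref{O} are convex and contain $0$.

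\begin{proposition}\label{recursion}
\begin{itemize}
\item[(i)] $O_t+\Theta_{t+1}\subseteq\Theta_t$, and $C_T=\overline{O_T}$.
\item[(ii)] If $C_{t+1}$ is bounded, then $C_t$ is the closure of
\begin{equation}\label{rec}
\Big\{\theta\in\R^d\ \Big|\ \int v_t\big(\theta\cdot x-\sigma_{t+1}(x)\big)\dd\mu_t(x)<+\infty\Big\}.
\end{equation}
\item[(iii)] If $d=1$, then $C_t=\overline{O_t+\dots+O_T}$. If in addition $\D_t$ is a multiple of the relative entropy and $O_t$ is open, then $\Theta_t$ is open.
\end{itemize}
\end{proposition}

\begin{proof}
The inclusion in (i) follows from (D4). The equality is the case $t=T$ of (ii).

\textbf{Step 1}: for every $\theta\in\Theta_t$ there is $a\in\R$ with
\begin{equation}\label{necessary}
\int v_t\big(\theta\cdot x-I_{t+1}(x)-a\big)\dd\mu_t(x)<+\infty.
\end{equation}
Let $g(x):=\theta\cdot x-I_{t+1}(x)$. For $r\ge0$, let $\Phi(r)$ be the supremum of $\int(gf-F_t(f))\dd\mu_t$ over bounded $f\ge0$ with compact support in $K^\circ$ and $\int f\dd\mu_t=r$. When $r=1$, the law $P:=f(x)\mu_t(\mathrm dx)P^{t+1,x}$ belongs to $\M_t$; for $t=T$ we take $P:=f\mu_T$. By Lemma \ref{basic}(d) and convexity,
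\[
J_t(P)\le\D_t(f\mu_t)+\int I_{t+1}f\dd\mu_t+1.
\]
Hence $\Phi(1)<\infty$. As $\Phi$ is concave and never $-\infty$, it is finite and has an affine majorant $ar+a'$. Thus $\int((g-a)f-F_t(f))\dd\mu_t\le a'$ for all such $f$. Optimizing pointwise on compact sets that exhaust $K^\circ$ gives \eqref{necessary}.

The constant can be removed at the price of a factor $\kappa\in(0,1)$, since
\begin{equation}\label{kappa}
v_t(\kappa r)\le\kappa v_t(r-a)+(1-\kappa)v_t\big(\kappa a/(1-\kappa)\big).
\end{equation}

\textbf{Step 2}: proof of (ii). Lemma \ref{basic}(c) gives $I_{t+1}\le\sigma_{t+1}+N$. Let $\theta\in\Theta_t$. By \eqref{necessary}, \eqref{kappa} and $\sigma_{t+1}\ge0$, the point $\kappa\theta$ lies in the set \eqref{rec} for all $\kappa\in(0,1)$.

Conversely, let $\theta$ lie in the set \eqref{rec}. If $t=T$, then $\theta\in\Theta_T$ by (D4). If $t<T$, take $\theta_0$ in the relative interior of $\Theta_{t+1}$ and $\kappa\in(0,1)$. The compact set $\kappa C_{t+1}+(1-\kappa)\theta_0$ lies in this relative interior, hence in the convex hull of finitely many $\theta_1,\dots,\theta_k\in\Theta_{t+1}$.

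Split $P\in\M_t$ according to the index that maximizes $\theta_j\cdot X_t$, and apply Lemma \ref{small} at date $t+1$ to each piece. Using (D2),
\[
\kappa E_P[\sigma_{t+1}(X_t)]+(1-\kappa)\theta_0\cdot b(P)\le E_P\big[\max_j\theta_j\cdot X_t\big]\le\sum_{s>t}\D_s(P_s)+N.
\]
By (D4), $\kappa E_P[\theta\cdot X_t-\sigma_{t+1}(X_t)]\le\D_t(P_t)+N$. Adding the two bounds gives $\kappa\theta+(1-\kappa)\theta_0\in\Theta_t$. Let $\kappa\uparrow1$.

\textbf{Step 3}: proof of (iii). By symmetry we consider only right endpoints, and by (i) we may assume $\Lambda:=\sup\Theta_{t+1}<\infty$. Lemma \ref{basic}(c) gives $I_{t+1}(x)\le\Lambda x+N$ for $x\ge x_0$. Let $\theta\in\Theta_t$ with $\theta\ge\Lambda$. By \eqref{necessary}, $\int v_t((\theta-\Lambda)x-a)\dd\mu_t<\infty$ for some $a$; on $\{x<x_0\}$ the integrand is bounded. By \eqref{kappa}, $\theta-\Lambda\le\sup O_t$. Hence $\sup\Theta_t=\Lambda+\sup O_t$, and the formula follows by backward induction.

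For a multiple of the relative entropy, $v_t$ is an exponential up to an additive constant. Then $a$ does not affect integrability, and $\theta-\Lambda\in O_t$. If $O_t$ is open, $\theta$ is therefore not the endpoint of $\Theta_t$.
\end{proof}

\begin{example}
Position limits do not simply add when $d\ge2$. Take $d=T=2$, $K=\R^2$ and the relative entropy. Let $\mu_2$ have density proportional to $e^{-|x|}$, so that $C_2$ is the closed unit disc. Let $\mu_1$ be the average of a standard Gaussian law and the law on the two coordinate axes with linear density proportional to $e^{-|x|}$. Then $O_1=(-1,1)^2$, while \eqref{rec} gives $C_1=[-2,2]^2$. The corners of $C_1$ do not belong to $\overline{O_1+O_2}$.
\end{example}

\begin{corollary}\label{closed}
The functional $J$ is weakly lower semicontinuous if and only if $O_T=\R^d$.
\end{corollary}

\begin{proof}
If $O_T=\R^d$, then every $C_t$ equals $\R^d$ and $\Jb=J$. Otherwise the convex set $O_T$ is not dense, so $\sigma_T(z)<\infty$ for some $z\ne0$. Up to date $T-1$, follow a martingale with barycenter $x_0$ from Lemma \ref{basic}(a). Then draw $X_T$ from $P^{T,b}$ with $b=X_{T-1}-\eps z$ and $\eps>0$ small. The resulting $Q$ satisfies $\Jb(Q)<\infty=J(Q)$.
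\end{proof}

\section{Applications}

\subsection{Convergence of EMOT}

Let $\psi=0$, and suppose that $\mu_1,\dots,\mu_T$ are the marginals of some $\widehat Q\in\Mart$. Replacing $u_t$ by $nu_t(\cdot/n)$, as in \cite[Example 5.4]{DF}, leads to
\[
\mathfrak D_n(c):=\inf_{Q\in\Mart}\Big(E_Q[c]+n\sum_{t=1}^T\D_t(Q_t)\Big).
\]
Let $\mathrm{MOT}(c)$ be the infimum of $E_Q[c]$ over the martingale measures with marginals $\mu_1,\dots,\mu_T$, and set
\[
\M_L:=\big\{Q\in\Prob\ \big|\ Q_t=\mu_t\text{ and }E_Q[\theta\cdot(X_t-X_{t-1})\mid\F_{t-1}]=0\text{ for all }t\text{ and }\theta\in L_t\big\}.
\]

\begin{theorem}\label{convergence}
\begin{itemize}
\item[(i)] For every bounded lower semicontinuous $c$, $\ \mathfrak D_n(c)\uparrow\min_{Q\in\M_L}E_Q[c]$.
\item[(ii)] If $O_T$ has nonempty interior, then $\mathfrak D_n(c)\uparrow\mathrm{MOT}(c)$ for every lower semicontinuous $c:\Omega\to(-\infty,+\infty]$ with $c(x)\ge-N(1+\sum_t|x_t|)$.
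\item[(iii)] Suppose that $O_T$ has empty interior, $T\ge2$, and $\mu_{T-1}$ has a Lebesgue density. Then $\lim_n\mathfrak D_n(c)<\mathrm{MOT}(c)$ for some bounded continuous $c$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Item (i)}. All terms of $\Jb$ are nonnegative, and $\Jb=0$ on $\M_L$. Conversely, suppose $\Jb(Q)=0$. Then $Q_t=\mu_t$, and $\theta\cdot\delta_t\le0$ a.s.\ for $\theta\in C_t$. All marginals have mean $x_0$, so $E_Q[\theta\cdot\delta_t]=0$ and $\theta\cdot\delta_t=0$ a.s. Hence $\{\Jb=0\}=\M_L$.

By Theorem \ref{main}(ii), $\mathfrak D_n(c)\le E_Q[c]$ for every $Q\in\M_L$. Let $Q^n$ be $1/n$-optimal for $\mathfrak D_n(c)$. Then $J(Q^n)\to0$. By (D1) and Theorem \ref{main}(i), a subsequence converges to some $Q\in\M_L$, and $E_Q[c]\le\lim_n\mathfrak D_n(c)$.

\textbf{Item (ii)}. The set $O_T$ contains a basis of $\R^d$, so $L_t=\R^d$ for all $t$. For $\theta$ in this basis, $k\ge0$ and $Q\in\Mart$, (D4) gives
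\begin{equation}\label{tail}
E_Q\big[\theta\cdot X_T\,1_{\{\theta\cdot X_T>k\}}\big]\le\D_T(Q_T)+\int_{\{\theta\cdot x>k\}}v_T(\theta\cdot x)\dd\mu_T.
\end{equation}
Taking $k=0$ and using $E_Q[X_T]=x_0$, we get $E_Q|X_t|\le E_Q|X_T|\le N(1+J(Q))$. Hence $E_Q[c]\ge-N(1+J(Q))$.

Since $\mathfrak D_n(c)\le\mathrm{MOT}(c)$, we may assume $\lim_n\mathfrak D_n(c)<\infty$. For large $n$ the values are then finite, and $1/n$-optimal measures $Q^n$ satisfy $J(Q^n)\to0$. Along a subsequence they converge to some $Q\in\M_L$, which is now a martingale measure.

By \eqref{tail}, $(\theta\cdot X_T)^+$ is uniformly integrable under $(Q^n)$. The means are constant, so $E_{Q^n}|\theta\cdot X_T|\to E_Q|\theta\cdot X_T|$. Thus $X_T$ is uniformly integrable under $(Q^n)$, and so are its conditional expectations $X_t$. It follows that $\mathrm{MOT}(c)\le E_Q[c]\le\liminf_nE_{Q^n}[c]\le\lim_n\mathfrak D_n(c)$.

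\textbf{Item (iii)}. By Proposition \ref{recursion}(i), $L_T\ne\R^d$. Let $Q$ agree with $\widehat Q$ on $\F_{T-1}$, and draw $X_T$ from its $\widehat Q$-conditional law given $\pi_TX_{T-1}$ only. Then $Q_T=\mu_T$ and
\[
E_Q[X_T\mid\F_{T-1}]=E_{\widehat Q}[X_{T-1}\mid\pi_TX_{T-1}].
\]
Applying $\pi_T$ shows that $Q\in\M_L$. If $Q$ were a martingale measure, $\mu_{T-1}$ would be carried by the graph of a Borel map from $L_T$ to $L_T^\perp$, which is a Lebesgue null set. The martingale measures with marginals $(\mu_t)$ form a weakly compact convex set. Some bounded continuous $c$ separates $Q$ from it, so that $E_Q[c]<\mathrm{MOT}(c)$. Apply (i).
\end{proof}

\begin{example}[Student marginals]
Take $K=\R$, $x_0=0$, $T=2$ and the relative entropy. Let $S$ be a centered Student variable with finite mean, and let $\mu_t$ be the law of $tS$. These laws are in convex order. Since $O_t=\{0\}$, we have $C_t=\{0\}$, and the limit of EMOT is classical optimal transport. For $c=|x_2+2x_1|\wedge1$, the law of $(S,-2S)$ shows that
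\[
\mathfrak D_n(c)=0<\mathrm{MOT}(c)\qquad\text{for every }n.
\]
The inequality is strict because MOT is attained and $X_2=-2X_1$ is incompatible with the martingale property. For the same reason, no martingale measure attains $\mathfrak D_n(c)$.
\end{example}

\begin{example}[Laplace marginals]
Take $K=\R$ and the relative entropy, and let $\mu_t$ have density $\frac{\lambda_t}2e^{-\lambda_t|x-x_0|}$, with $\lambda_1\ge\dots\ge\lambda_T>0$. Then $O_t=(-\lambda_t,\lambda_t)$. For bounded lower semicontinuous $c$,
\[
\mathfrak D_n(c)=\min_Q\Big(E_Q[c]+n\sum_t\D_t(Q_t)+n\sum_t(\lambda_t+\dots+\lambda_T)\,E_Q|\delta_t|\Big),
\]
where $Q$ ranges over all laws with finite first moments. By Proposition \ref{recursion}(iii) and Theorem \ref{existence}, every minimizer is a martingale measure. By Theorem \ref{convergence}, $\mathfrak D_n(c)\uparrow\mathrm{MOT}(c)$. So existence and convergence hold although the Orlicz condition fails at every date.
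\end{example}

\subsection{Lognormal marginals and bubbles}

Let $K=[0,\infty)$, let each $\D_t$ be a positive multiple of the relative entropy, and let $\psi$ be any Lipschitz payoff. Suppose that $\mu_t$ has a Lebesgue density $h_t$ with $x^{-1}\log h_t(x)\to0$ as $x\to\infty$. This holds for lognormal laws.

Let $\Pi_t(b)$ be the infimum of $E[\psi_t(Z_t,\dots,Z_T)]$ over all nonnegative martingales with mean $b$. It is convex in $b$ and $|\Pi_t(b)|\le N(1+b)$. Hence
\[
\gamma_t:=\lim_{b\to\infty}\Pi_t(b)/b
\]
exists in $\R$. It depends neither on the marginals nor on the weights of the penalties.

\begin{corollary}\label{bubble}
We have $C_t=(-\infty,\gamma_t]$. For every bounded lower semicontinuous $c$,
\[
\inf_{Q\in\Mart}\Big(E_Q[c+\psi]+\sum_t\D_t(Q_t)\Big)=\min_{Q}\Big(E_Q\Big[c+\psi+\sum_t\gamma_t(X_{t-1}-X_t)\Big]+\sum_t\D_t(Q_t)\Big),
\]
where the minimum is over all supermartingale measures.
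\end{corollary}

\begin{proof}
Since $I_t\ge\Pi_t$, we have $(-\infty,\gamma_t)\subseteq\Theta_t$. For the converse, fix $\eps\in(0,1)$ and let $Z$ be $1$-optimal for $\Pi_t(b)$. Let $U_t,\dots,U_T$ be uniform on $[-1,1]$, independent of each other and of $Z$. Then
\[
Z'_s:=Z_s+\eps b\Big(2+\frac1T\sum_{r=t}^sU_r\Big)
\]
is a martingale with mean $(1+2\eps)b$, and $\eps b\le Z'_s-Z_s\le3\eps b$. For large $b$ the Lebesgue density of $Z'_s$ is at most $1$. Its relative entropy with respect to $\mu_s$ is then at most $E[-\log h_s(Z'_s)]\le\eps E[Z'_s]$. Hence $I_t((1+2\eps)b)\le\Pi_t(b)+1+N\eps b$, with $N$ independent of $\eps$ and $b$.

Every $\theta\in\Theta_t$ therefore satisfies $(1+2\eps)\theta\le\gamma_t+N\eps$. Let $\eps\downarrow0$ and apply Theorem \ref{main}.
\end{proof}

Each unit of expected price lost at date $t$ is thus charged $\gamma_t$. Similar corrections appear in markets with bubbles or trading restrictions \cite{CH,CHO}. Here they arise from a problem posed over true martingales.

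\begin{example}[No optimal martingale measure]
Let $\widehat Q$ be the Black--Scholes martingale measure, with marginals $\mu_t$, and let $\D_t$ be the relative entropy. Take $\psi=0$ and $c=\phi(x_T)$, with $\phi$ bounded, continuous, nondecreasing and nonconstant, for instance a short put.

By the Gibbs variational principle, $E_Q[c]+\sum_t\D_t(Q_t)\ge-\log\int e^{-\phi}\dd\mu_T$. Equality forces $Q_T$ to be the probability $\nu$ proportional to $e^{-\phi}\mu_T$. This law is stochastically dominated by $\mu_T$ and has mean smaller than $x_0$. So the increasing map $\tau$ sending $\mu_T$ to $\nu$ satisfies $\tau(x)\le x$, and the $\widehat Q$-law of $(X_1,\dots,X_{T-1},\tau(X_T))$ is a supermartingale measure achieving equality.

By Corollary \ref{bubble}, the EMOT value is the unhedged certainty equivalent $-\log\int e^{-\phi}\dd\mu_T$, and no martingale measure attains it.
\end{example}

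\appendix
\section{Appendix}

\begin{lemma}\label{basic}
Let $1\le t\le T$.
\begin{itemize}
\item[(a)] Every $b\in K^\circ$ is the barycenter of some $P\in\M_t$ whose marginals have compact support in $K^\circ$. The function $I_t$ is finite, convex and continuous on $K^\circ$, and $\Theta_t\ne\emptyset$.
\item[(b)] If $\psi=0$, then $0\in\Theta_T\subseteq\dots\subseteq\Theta_1$. If $K$ contains no line, then $L_t=\R^d$, and there are $a\in\R$, $\xi\in\R^d$ with $|x|\le a+\xi\cdot x$ on $K$. In the latter case $E_Q|X_t|\le a+\xi\cdot x_0$ for $Q\in\Mart$.
\item[(c)] If $b\in K^\circ$ and $\sigma_t(z)<\infty$, then $b+z\in K^\circ$ and $I_t(b+z)\le I_t(b)+\sigma_t(z)$. If $A\subset K^\circ$ is compact, bounded subsets of $A+\{\sigma_t<\infty\}$ are relatively compact in $K^\circ$.
\item[(d)] For compact $A\subset K^\circ$ there are laws $P^{t,b}\in\M_t$, $b\in A$, with barycenter $b$ and $J_t(P^{t,b})\le I_t(b)+1$. They are mixtures of finitely many fixed elements of $\M_t$, with weights that are Borel in $b$.
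\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Items (a) and (b)}. Each $x\in K^\circ$ is interior to a simplex contained in $K^\circ$. Condition $\mu_s$ on small balls around the vertices. The barycenters of these conditional laws span a simplex that still contains $x$ in its interior. Mixing them gives laws with any prescribed barycenter near $x$.

By a finite cover, for each compact $A\subset K^\circ$ we get a Borel kernel $(k_x)_{x\in A}$ such that $k_x$ has barycenter $x$, $k_x\le N\mu_s$, and all $k_x$ live on one compact subset of $K^\circ$. Composing such kernels for $s=t,\dots,T$ gives the first claim of (a). In particular $I_t<\infty$. The function $I_t$ is convex because $J_t$ is.

If $\psi=0$, then $I_t\ge0$. Dropping the coordinate $X_t$ shows that $I_{t+1}\le I_t$, which gives the inclusions in (b).

If $K$ contains no line, the polar set of $K-x_0$ has nonempty interior, by the bipolar theorem. If it contains the closed ball with center $\zeta$ and radius $\eps$, then $\eps|x-x_0|+\zeta\cdot(x-x_0)\le1$ on $K$. This gives $a$ and $\xi$. Consequently $I_t(b)\ge-N(1+a+\xi\cdot b)$, so $\Theta_t$ contains the unit ball around $-(N+1)\xi$.

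In both cases $I_t$ is a finite convex function on an open set. It is thus continuous and has an affine minorant.

\textbf{Item (c)}. Extend $I_t$ by $+\infty$ outside $K^\circ$. Its biconjugate $I_t^{**}$ equals $I_t$ on $K^\circ$ and $+\infty$ outside $K$. It is a supremum of affine functions with slopes in $\Theta_t$, so $I_t^{**}(b+z)\le I_t^{**}(b)+\sigma_t(z)$. The open set $K^\circ+z$ therefore lies in $K$, hence in $K^\circ$, and the inequality follows. For the same reason, translation by $z$ does not decrease the distance of a point of $K^\circ$ from the complement of $K^\circ$. This gives the last claim.

\textbf{Item (d)}. Cover $A$ by finitely many simplices in $K^\circ$ on which $I_t$ oscillates by at most $1/2$. At each vertex choose a $1/2$-optimal element of $\M_t$. For $b\in A$, take the first simplex containing $b$ and mix the laws at its vertices according to the barycentric coordinates of $b$. The bound follows from the convexity of $J_t$.
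\end{proof}

\end{document}
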